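# The Exact Consistency Boundary for a Multidimensional Bayesian Threshold of Unknown Dimension

Claude

*Autonomous unpublished manuscript*

**Keywords:** multidimensional Bayesian threshold, mixture with varying concentrations, multiscale estimator, uniform consistency.

**Mathematics Subject Classification:** 62G05, 62G20, 62H30.

## ABSTRACT

A multidimensional Bayesian threshold for two classes is estimated from a mixture with varying concentrations. Its dimension is unknown and may grow with the sample size. For arbitrary concentrations, the boundary of uniformly consistent estimation is found, with its exact constant. Above the boundary, an explicit estimator recovers the dimension and all coordinates. Below it, no estimator is uniformly consistent, even if the dimension is known. For fixed distributions, the same construction converges under a condition on the concentrations that is necessary and sufficient.

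## 1. INTRODUCTION

Finite mixtures have been used in statistics since Newcomb [1] and Pearson [2]. In a mixture with varying concentrations, each observation has its own known mixing probabilities, which makes nonparametric estimation of the components possible. Maiboroda [3] estimated their distribution functions, and Sugakova [4] their densities.

Such a sample can be used to train a classifier. A medical indicator, for example, may be normal on several ranges of values and abnormal between them. The best rule is then described by the endpoints of these ranges, called the multidimensional Bayesian threshold. Ivan'ko [5] found the limit law of the error of empirical-Bayesian classification (EBC). Ivan'ko and Maiboroda [6] studied EBC and empirical risk minimization for one threshold. For labelled samples and fixed dimension, cube-root asymptotics and lower bounds are given in [7,8].

Kubaychuk [9] proved convergence in probability of an EBC-estimator of a threshold of prescribed dimension $n$. The densities there are fixed and continuous, and the empirical variance $\Delta_N$ of the concentrations has a positive limit. Each coordinate minimizes its own function, and the functions with indices $i$ and $i+2$ differ by a constant. Since the proof requires unique minimizers, it covers distinct thresholds only for $n\le2$.

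We determine when consistency is possible for an unknown and growing number of thresholds. Suppose there are at most $n$ of them. On both sides of each, suppose one class prevails by a relative margin $\gamma$ on an interval of probability $\delta$. Our main result, Theorem 3.3.1, gives an explicit number $R_N$ such that uniform consistency holds if $\liminf R_N>1$ and is impossible if $\limsup R_N<1$. For small margins the boundary is
$$\delta\gamma^2\Lambda_N=2\Big(\sqrt{\log(1/\delta)}+\sqrt{\log n}\Big)^2,\tag{1}$$
where $\Lambda_N\asymp N\Delta_N$ is defined below. For fixed margins it depends on power means of the concentrations and is not determined by $\Lambda_N$. Theorem 3.2.1 also gives the conclusion of [9] in every dimension, without densities, under the necessary condition $N\Delta_N\to\infty$.

The closest results outside the mixture model concern multiscale inference. Sharp constants for detecting a local feature are known in white noise [10], for densities [11] and for two samples [12]. Conditions for finding many change-points that are optimal up to constants are given in [13,14]; see [15] for sharp constants in segment detection. The right side of (1) is familiar from exact support recovery in a Gaussian sequence [16]. In our problem the location and scale of the intervals, the number of thresholds and the distribution of the characteristic are all unknown, and a Gaussian approximation need not give the correct constant.

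Several ideas are borrowed. Choosing the simplest object that satisfies multiscale constraints comes from [17,13], critical values depending on the scale from [10], and cumulative sums of log-likelihood ratios from [18]. The information function below is a Chernoff–Hellinger divergence [19] minimized over a nuisance mass, and it has the form of Gallager's function [20].

## 2. SETTING OF THE PROBLEM

An object belongs to class $s\in\{1,2\}$ with known probability $p_s>0$. Put $p_*=\min(p_1,p_2)$. Within class $s$, its characteristic has an unknown distribution $H_s$ on $\mathbb R$ without atoms. The pair $(H_1,H_2)$ is called a model. Set
$$\mu=p_1H_1+p_2H_2,\qquad \nu=p_1H_1-p_2H_2,\qquad D(x)=\nu(-\infty,x].$$
Let $\rho(x,y)$ be the $\mu$-measure of the interval between $x$ and $y$.

A vector $\mathbf t=(t_1,\dots,t_k)$ with ordered coordinates divides the line into cells $(t_i,t_{i+1}]$, $0\le i\le k$, where $t_0=-\infty$ and $t_{k+1}=\infty$. For $\sigma=\pm1$, give cell $i$ the sign $\sigma(-1)^i$. The classifier $g_{\sigma,\mathbf t}$ chooses class 1 on positive cells and class 2 on negative cells. Its error probability is
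$$L(g_{\sigma,\mathbf t})=p_1-\nu\{g_{\sigma,\mathbf t}=1\}=\mathrm{const}+\sigma\sum_{i=1}^k(-1)^iD(t_i).\tag{2}$$

We use two definitions of the Bayesian threshold $\mathbf t^B$.

**(A)** For some $k\ge1$ and $\sigma$, there is a unique strictly increasing vector $\mathbf t^B\in\mathbb R^k$ such that $\sigma(-1)^i\nu$ is a nonnegative, nonzero measure on cell $i$ for every $i$.

**(A′)** For prescribed $n$ and $\sigma$, the function (2) has a unique minimizer $\mathbf t^B$ on $\{-\infty\le t_1\le\dots\le t_n\le\infty\}$, and its coordinates are finite and distinct.

Under (A), $k$ and $\sigma$ are unknown, and $g_{\sigma,\mathbf t^B}$ is optimal among all classifiers. Condition (A′) is the ordered version of the assumption in [9].

The learning sample consists of independent $\xi_1,\dots,\xi_N$ with distributions $F_j=w_jH_1+(1-w_j)H_2$. The concentrations $w_j=w_{j:N}\in[0,1]$ are known and arbitrary. Define
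$$a_j=\frac12\Big(\frac{w_j}{p_1}+\frac{1-w_j}{p_2}\Big),\qquad \beta_j=\frac1{2a_j}\Big(\frac{w_j}{p_1}-\frac{1-w_j}{p_2}\Big).$$
Then $1/2\le a_j\le1/(2p_*)$, $|\beta_j|\le1$, and
$$F_j=a_j(\mu+\beta_j\nu).\tag{3}$$
Put
$$A=\sum_ja_j,\qquad\bar\beta=\frac1A\sum_ja_j\beta_j,\qquad\Lambda_N=\sum_ja_j(\beta_j-\bar\beta)^2.$$
We have $\Lambda_N=\min_c\sum a_j(\beta_j-c)^2$ and $N\Delta_N=\min_c\sum(w_j-c)^2$. Since $w\mapsto\beta$ is bi-Lipschitz, $\Lambda_N\asymp N\Delta_N$, with constants depending only on $p_1$.

For $|\eta|<1$ and $0<\lambda\le1$, set
$$x_j=1+\eta\beta_j,\qquad M_\lambda=\Big(\frac1A\sum_ja_jx_j^\lambda\Big)^{1/\lambda},\qquad I_N(\eta,\lambda)=\lambda A\,(M_1-M_\lambda).\tag{4}$$
The score of an interval $J$ is
$$X_{\eta,\lambda}(J)=\sum_jy_j1\{\xi_j\in J\},\qquad y_j=\lambda\log(x_j/M_\lambda).$$
Note that $\sum_ja_je^{y_j}=A$.

To construct the estimator, suppose $\Lambda_N>0$, choose $\kappa_N>0$, and put
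$$\eta_i=e^{\sqrt i}\Lambda_N^{-1/2},\qquad\tau_i=\kappa_N+2\sqrt i+i^{1/3}.$$
An integer $i\ge2$ is *admissible* if $\eta_i\le1-1/i$. A closed interval $J$ whose endpoints are two distinct observations is *significant with sign $\pm$* if
$$X_{\pm\eta_i,\,l/i}(J)\ge\tau_i\quad\text{for some admissible $i$ and some integer }1\le l<i.\tag{5}$$
The weights in (5) satisfy $|y_j|\le\log(2i)<\tau_i$. Hence any interval satisfying (5) contains at least two observations, and therefore contains a significant interval of the same sign.

A classifier with strictly increasing thresholds is *compatible* if no significant interval lies in a cell of the opposite sign. Compatible classifiers exist, since all observations may be taken as thresholds. Let $\hat g=g_{\hat\sigma,\hat{\mathbf t}}$ be a compatible classifier with the smallest number $\hat k$ of thresholds. It can be found by sweeping from left to right for each initial sign and closing a cell only when necessary.

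Under (A′) we add the second step of the EBC method. The estimator $\hat{\mathbf t}^{EBC}$ minimizes (2) over increasing $n$-tuples of coordinates of $\hat{\mathbf t}$, with $D$ replaced by
$$\hat D(x)=\Lambda_N^{-1}\sum_j(\beta_j-\bar\beta)1\{\xi_j\le x\}.$$
It is defined arbitrarily if $\hat k<n$.

## 3. MAIN RESULTS

We use two standard inequalities [21]. For independent random functions $Z_j$, independent random signs $\epsilon_j$ and convex nondecreasing $\Phi$, symmetrization gives
$$E\Phi\big(\|\textstyle\sum(Z_j-EZ_j)\|_\infty\big)\le E\Phi\big(2\|\sum\epsilon_jZ_j\|_\infty\big).$$
For partial sums $S_j$ of independent symmetric variables, Lévy's inequality gives $P\{\max_{j\le N}|S_j|>u\}\le2P\{|S_N|>u\}$.

### 3.1. Choice of Classifier

**Lemma 3.1.1.** *Let $y_j$ be any numbers with $|y_j|\le b$, where $b\ge1$. Put $V=1+\sum y_j^2$ and $X(J)=\sum y_j1\{\xi_j\in J\}$. Call an interval null if $\sum(e^{y_j}-1)F_j$ is a nonpositive measure on it. Then, for $q\ge4$ and $\tau>0$,*
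$$P\{X(J)\ge\tau\text{ for some null }J\}\le V\exp\{11qb-(1-3/q)\tau\}.$$

**Proof.** Let $v=\sum y_j^2F_j$ and $r=e^{-4qb}$. Divide the line into at most $V/r$ consecutive intervals, called pieces, each of $v$-measure $r$ except that the last may be smaller. For a piece $B$, let $O_B=\sup_{J\subset B}|X(J)-EX(J)|$.

Every interval is a difference of two half-lines. Symmetrization, followed by Lévy's inequality conditionally on the sample, therefore gives
$$Ee^{qO_B}\le4E\prod_j\cosh(4qy_j)^{1\{\xi_j\in B\}}\le4\exp\Big\{v(B)\frac{\cosh(4qb)-1}{b^2}\Big\}\le4e.$$
Thus $P\{O_B\ge\tau/q\}\le11e^{-\tau}$.

A null interval $J$ consists of a union $J_0$ of consecutive pieces, possibly empty, and at most two parts of pieces. On these parts $EX\le0$, because $y\le e^y-1$. If $X(J)\ge\tau$ and all $O_B<\tau/q$, then $J_0$ is nonempty and null, and $X(J_0)\ge(1-2/q)\tau$.

Put $s=1-1/q$. Strong convexity of the exponential on $[-b,b]$ gives
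$$e^{sy}-1\le s(e^y-1)-\tfrac12s(1-s)e^{-b}y^2.$$
For a null union $J_0$ of $d$ pieces, it follows that
$$Ee^{sX(J_0)}\le\exp\Big\{\sum_jF_j(J_0)(e^{sy_j}-1)\Big\}\le\exp\Big\{-\frac{(d-1)re^{-b}}{4q}\Big\}.$$
Apply Markov's inequality and sum over $d$ and the first piece. The probability in the lemma is at most
$$\frac Vr\Big(12+\frac{4qe^b}r\Big)e^{-(1-3/q)\tau}\le7qVe^{9qb}e^{-(1-3/q)\tau}.$$
Finally, $7q\le e^{2qb}$. ∎

**Theorem 3.1.1.** *Assume (A). There is an event of probability at least $1-Ce^{-\kappa_N/4}$, where $C$ is an absolute constant, on which $\hat k\le k$ and the following holds.*

*Let $J_i^-$ and $J_i^+$ be intervals adjoining $t_i^B$ on the left and right, each contained in the corresponding cell. If each of these $2k$ intervals contains a significant interval with the sign of its cell, then*
$$\hat k=k,\qquad\hat\sigma=\sigma,\qquad\hat t_i\in J_i^-\cup J_i^+\quad(1\le i\le k).$$

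**Proof.** Consider one score in (5), with $\eta=\pm\eta_i$. By (3),
$$\sum_j(e^{y_j}-1)F_j=\Big(\sum_ja_j\beta_j(e^{y_j}-1)\Big)\nu.$$
The coefficient is $A$ times the covariance of $\beta_j$ and $e^{y_j}$ under the weights $a_j/A$. By monotonicity, its product with $\eta$ is nonnegative. Hence every interval on which $\eta\nu$ is a nonpositive measure is null.

The map $\beta\mapsto(1+\eta\beta)^\lambda$ is $i|\eta|$-Lipschitz on $[-1,1]$, and $M_\lambda^{-\lambda}\le i$. Therefore $\sum a_j(e^{y_j}-1)^2\le i^4\eta^2\Lambda_N$. Since $|y_j|\le2i|e^{y_j}-1|$ and $a_j\ge1/2$, we get $V\le9i^6e^{2\sqrt i}$.

Apply Lemma 3.1.1 with $b=\log(2i)$ and $q=4i^{1/4}$. The probability that a cell of $g_{\sigma,\mathbf t^B}$ contains a significant interval of the opposite sign is at most
$$e^{-\kappa_N/4}\sum_{i\ge2}18i^7\exp\Big\{44i^{1/4}\log(2i)+\tfrac32i^{1/4}-\tfrac14i^{1/3}\Big\}.$$
The series converges. Outside this event, $g_{\sigma,\mathbf t^B}$ is compatible, so $\hat k\le k$.

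Under the additional hypothesis, compatibility of $\hat g$ gives points $u_i^\pm\in J_i^\pm$ at which the two classifiers agree. For any fixed $i$, the $k+1$ points
$$u_1^-<\dots<u_i^-<u_i^+<\dots<u_k^+$$
have alternating classes. Thus $\hat g$ has exactly one threshold in each of the $k$ gaps and no others. In particular, $\hat\sigma=\sigma$ and $\hat t_i\in[u_i^-,u_i^+)$. ∎

### 3.2. Convergence in Probability for a Fixed Model

Write $\varphi_\lambda(x,m)=\lambda x+(1-\lambda)m-x^\lambda m^{1-\lambda}$.

**Lemma 3.2.1.** *We have*
$$I_N(\eta,\lambda)=\min_{|m-1|\le|\eta|}\sum_ja_j\varphi_\lambda(x_j,m).\tag{6}$$
*If $\Lambda_N>0$, then*
$$I_N(\eta,\lambda)=\tfrac12\lambda(1-\lambda)\eta^2\Lambda_N\Theta_N(\eta,\lambda),\tag{7}$$
*where $\Theta_N(0,\lambda)=1$. For each $\gamma_0<1$, the function $\log\Theta_N$ is Lipschitz on $[-\gamma_0,\gamma_0]\times[0,1]$, with a constant depending only on $\gamma_0$.*

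**Proof.** The sum in (6) is convex in $m$, and its derivative vanishes at $M_\lambda\in[1-|\eta|,1+|\eta|]$. Substitution gives (4).

By Taylor's formula in $x$, we have $\varphi_\lambda(x,m)=\frac12\lambda(1-\lambda)(x-m)^2\Psi(x,m,\lambda)$, where
$$\Psi(x,m,\lambda)=2m^{1-\lambda}\int_0^1(1-u)\big(m+u(x-m)\big)^{\lambda-2}du.$$
This function is positive and smooth for $x,m>0$, and $\Psi(1,1,\lambda)=1$. Thus (7) holds with
$$\Theta_N(\eta,\lambda)=\Lambda_N^{-1}\min_{|c|\le1}\sum_ja_j(\beta_j-c)^2\,\Psi(1+\eta\beta_j,1+\eta c,\lambda).$$
Moving $(\eta,\lambda)$ by a distance $d$ multiplies each summand, and hence the minimum, by a factor between $e^{-Cd}$ and $e^{Cd}$, where $C=C(\gamma_0)$. ∎

**Lemma 3.2.2.** *Let $0<|\eta|<1$ and $0<\lambda<1$. If $\mu(J)=\delta>0$ and $\nu(J)/\eta\ge\delta$, then*
$$P\{X_{\eta,\lambda}(J)<\tau\}\le\exp\Big\{\frac{(1-\lambda)\tau-\delta I_N(\eta,\lambda)}\lambda\Big\}.$$

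**Proof.** Put $s=(1-\lambda)/\lambda$. By independence and (3),
$$Ee^{-sX_{\eta,\lambda}(J)}\le e^{-\delta G(\nu(J)/\delta)},\qquad G(u)=\sum_ja_j(1+u\beta_j)(1-e^{-sy_j}).$$
The function $G$ is affine. Jensen's inequality and $\sum a_je^{y_j}=A$ give $G(0)\le0$, while
$$G(\eta)=AM_1-M_\lambda^{1-\lambda}\sum_ja_jx_j^\lambda=I_N(\eta,\lambda)/\lambda\ge0.$$
Hence $G(u)\ge G(\eta)$ whenever $u/\eta\ge1$. Markov's inequality completes the proof. ∎

**Theorem 3.2.1.** *Suppose $N\Delta_N\to\infty$, $\kappa_N\to\infty$ and $\kappa_N=o(\Lambda_N)$.*

*(a) Under (A), $P\{\hat k=k,\ \hat\sigma=\sigma\}\to1$ and $\hat{\mathbf t}\to\mathbf t^B$ in probability.*

*(b) Under (A′), $\hat{\mathbf t}^{EBC}\to\mathbf t^B$ in probability.*

*Conversely, if $N\Delta_N\not\to\infty$, no estimator is consistent for every model satisfying (A) with $k=1$.*

**Proof.** Fix an interval $J$ with $\nu(J)\ne0$. Take the largest $i$ such that $\eta_i\le\min\{1/2,|\nu(J)|/\mu(J)\}$, and let $\lambda=\lfloor i/2\rfloor/i$. Then $\eta_i$ tends to this minimum, $\tau_i=o(\Lambda_N)$, and $I_N(\pm\eta_i,\lambda)\asymp\Lambda_N$. By Lemma 3.2.2, with probability tending to one, $J$ contains a significant interval with the sign of $\nu(J)$.

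Under either condition, uniqueness implies that each $t_i^B$ is a strict local extremum of $D$. For small $\varepsilon$, the intervals $(t_i^B-\varepsilon,t_i^B]$ and $(t_i^B,t_i^B+\varepsilon]$ therefore have nonzero $\nu$-measures of opposite signs. Part (a) now follows from Theorem 3.1.1.

For (b), compatibility shows that, with probability tending to one, $\hat{\mathbf t}$ has a coordinate within $\varepsilon$ of each $t_i^B$. By (3), $E\hat D=D$. Symmetrization and Lévy's inequality give $E\|\hat D-D\|_\infty\le4\sqrt{2/\Lambda_N}$. Consequently the value of (2) at $\hat{\mathbf t}^{EBC}$ converges in probability to its minimum. Continuity, compactness and uniqueness give (b).

For the converse, take densities $h_1\propto e^{-Bx}$ and $h_2\propto e^{Bx}$ on $[0,1]$, with $B$ so large that $p_1h_1-p_2h_2$ has an interior zero $t^0$. Put $\zeta(x)=\cos2\pi(x-t^0)$. Add $(r+s)\zeta/2$ to $p_1h_1$ and $(r-s)\zeta/2$ to $p_2h_2$, where $|r|,|s|\le2c$. For small $c$, all resulting densities are bounded away from zero, and each model has one threshold $t(s)$, continuous and strictly increasing in $s$. Choose $\varepsilon>0$ with $t(s+c)-t(s)>2\varepsilon$ for $|s|\le c$.

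Pair $(r,s)\in[-c,c]^2$ with $(r-c\bar\beta,s+c)$. By (3), the density of $\xi_j$ changes by $ca_j(\beta_j-\bar\beta)\zeta$. The $\chi^2$-divergence between the two sample laws is therefore at most $e^{C\Lambda_N}-1$. Along a subsequence on which $\Lambda_N$ is bounded, the two probabilities of an error exceeding $\varepsilon$ have a sum bounded away from zero, uniformly in $(r,s)$. Hence the error probability integrated over $[-2c,2c]^2$ does not tend to zero. By dominated convergence, consistency fails at some $(r,s)$. ∎

### 3.3. The Exact Boundary of Uniform Convergence

Let $\mathcal C(n,\delta,\gamma)$ consist of the models satisfying (A) with $k\le n$ for which the intervals $J_i^\pm$ of Theorem 3.1.1 can be chosen so that
$$\mu(J_i^\pm)=\delta,\qquad|\nu(J_i^\pm)|\ge\gamma\delta.$$
The parameters may depend on $N$. Fix $\gamma_0<1$, write $\ell=\log(1/\delta)$, and define
$$R_N=\min_{\eta=\pm\gamma}\ \sup_{0<\lambda<1}\ \frac{\delta\,I_N(\eta,\lambda)}{\lambda\log n+(1-\lambda)\ell}.\tag{8}$$

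The next lemma shows that, below the boundary, data from an interval with a margin can resemble data from an interval without one.

**Lemma 3.3.1.** *Fix $0<\varepsilon<1/4$. Suppose $\delta\to0$, $|\eta|\le\gamma_0$, $1\le n\le\delta^{-(1-2\varepsilon)}$, and*
$$(1+\varepsilon)\delta I_N(\eta,\lambda)\le(1-4\varepsilon)\big(\lambda\log n+(1-\lambda)\ell\big),\qquad0<\lambda<1.\tag{9}$$
*For all large $N$, there are $m\in[1-|\eta|,1+|\eta|]$ and a probability measure $Q$ such that the laws*
$$P_1=\bigotimes_j\mathrm{Poisson}\big((1+\varepsilon)\delta a_jx_j\big),\qquad P_0=\bigotimes_j\mathrm{Poisson}\big((1+\varepsilon)\delta a_jm\big)$$
*satisfy $P_1\ge\alpha Q$ and $P_0\ge\alpha n\delta^{1-\varepsilon}Q$ whenever $0<\alpha\le n^{\varepsilon-1}/2$.*

**Proof.** A continuous convex–concave function on a product of compact intervals satisfies $\min\max=\max\min$ [22]. The function $\varphi_\lambda(x,m)$ is convex in $m$ and concave in $\lambda$, and the right side of (9) is affine in $\lambda$. Hence (6) and (9) give a single $m$ such that
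$$\psi(\lambda):=(1+\varepsilon)\delta\sum_ja_j\varphi_\lambda(x_j,m)\le(1-4\varepsilon)\big(\lambda\log n+(1-\lambda)\ell\big),\qquad0\le\lambda\le1.\tag{10}$$

Let $W=\log(dP_1/dP_0)$. Then $E_0e^{\lambda W}=e^{-\psi(\lambda)}$. Under the law $dP_\lambda=e^{\lambda W+\psi(\lambda)}dP_0$,
$$\operatorname{Var}_\lambda W=(1+\varepsilon)\delta\sum_ja_jx_j^\lambda m^{1-\lambda}\log^2(x_j/m)\le C(\gamma_0)\,\psi(1/2)=O(\ell).$$

Put $z=(1-2\varepsilon)\ell-\log n\ge0$ and $\Omega=\{W\le z+\varepsilon\ell\}$. If $E_1W\le z$, Chebyshev's inequality gives $P_1(\Omega)\ge1/2$ for large $N$.

Otherwise, since $E_0W\le0$, there is $\lambda\in[0,1)$ with $E_\lambda W=z$. For large $N$, we have $P_\lambda\{|W-z|\le\varepsilon\ell\}\ge1/2$. Changing measure and using (10), we obtain
$$P_1(\Omega)\ge\tfrac12e^{(1-\lambda)(z-\varepsilon\ell)-\psi(\lambda)}\ge\frac1{2n}e^{4\varepsilon\lambda\log n+\varepsilon(1-\lambda)\ell}\ge\tfrac12n^{\varepsilon-1}.$$

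In both cases take $Q=P_1(\cdot\mid\Omega)$. The assertions follow because $dP_0/dP_1\ge n\delta^{1-\varepsilon}$ on $\Omega$. ∎

**Theorem 3.3.1.** *Let the concentrations be arbitrary. Suppose $\delta\to0$, $0<\gamma\le\gamma_0$ and $3\le n\le1/\delta$.*

*(a) If $\liminf R_N>1$, $\kappa_N\to\infty$ and $\kappa_N=o(\ell)$, then*
$$\inf_{\mathcal C(n,\delta,\gamma)}P\Big\{\hat k=k,\ \hat\sigma=\sigma,\ \max_i\rho(\hat t_i,t_i^B)\le\delta\Big\}\to1.$$

*(b) If $\limsup R_N<1$, then every estimator $\tilde{\mathbf t}$, even one given $k,\sigma,n,\delta,\gamma$, satisfies*
$$\liminf_{N\to\infty}\ \sup_{\mathcal C(n,\delta,\gamma)}P\Big\{\max_i\rho(\tilde t_i,t_i^B)\ge p_*/3\Big\}\ge\frac1{25}.$$
*If also $n\to\infty$, the supremum tends to one. Both assertions of (b) remain true when only infinitely differentiable densities are allowed.*

**Proof of (a).** By (7), the ratio in (8) equals
$$\frac{\delta\Lambda_N\eta^2\,\Theta_N(\eta,\lambda)}{2\omega(\lambda)},\qquad\omega(\lambda)=\frac{\log n}{1-\lambda}+\frac\ell\lambda,\tag{11}$$
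where $C_0^{-1}\le\Theta_N\le C_0$ for some $C_0=C_0(\gamma_0)$.

If $\delta\Lambda_N\gamma^2>16C_0\ell$, decrease $\gamma$ until equality holds. This enlarges the class and leaves $R_N\ge2$, since $\omega(1/2)\le4\ell$. We may thus assume that $\delta\Lambda_N\gamma^2\le16C_0\ell$ and $R_N>1+3\varepsilon$ for a fixed $\varepsilon>0$.

For each sign of $\eta=\pm\gamma$, choose $\lambda$ at which (11) exceeds $1+3\varepsilon$. Then $\ell/\lambda\le C_0\delta\Lambda_N\gamma^2/2$. It follows that $\lambda$ is bounded away from zero and $\delta\Lambda_N\gamma^2\asymp\ell$. In particular, $\log(\Lambda_N\gamma^2)\sim\ell$.

Let $i$ be the largest integer with $\eta_i\le\gamma$. Then $2\sqrt i\sim\ell$, $\eta_i/\gamma\to1$ and $\tau_i\sim\ell$, and $i$ is admissible for large $N$. Let $\lambda'$ be the largest multiple of $1/i$ not exceeding $\min\{\lambda,1-\ell^{-1/2}\}$. Then $0\le\lambda-\lambda'\to0$ and $\omega(\lambda')\le(1+o(1))\omega(\lambda)$. By Lemma 3.2.1, for large $N$,
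$$\delta I_N(\pm\eta_i,\lambda')\ge(1+2\varepsilon)\big(\lambda'\log n+(1-\lambda')\ell\big),\qquad\tau_i\le(1+\varepsilon)\ell.$$

Let $J$ be one of the intervals in the definition of the class, with $\nu(J)$ of the chosen sign. Lemma 3.2.2 gives
$$P\{X_{\pm\eta_i,\lambda'}(J)<\tau_i\}\le n^{-1}e^{-\varepsilon(1-\lambda')\ell}\le n^{-1}e^{-\varepsilon\sqrt\ell}.$$
There are at most $2n$ intervals in all. By Theorem 3.1.1, the probability of failure is at most $Ce^{-\kappa_N/4}+2e^{-\varepsilon\sqrt\ell}$, uniformly over the class.

**Proof of (b).** Choose $\varepsilon\in(0,1/4)$ such that, for large $N$,
$$R_N\le\frac{(1-2\varepsilon)(1-4\varepsilon)}{1+\varepsilon}.$$
Replace $n$ by $\min\{n,\delta^{-(1-2\varepsilon)}\}$, which need not be an integer. This can only shrink the class, and it multiplies $\log n$ by a factor of at least $1-2\varepsilon$. Thus (9) holds for one of $\eta=\pm\gamma$. Take $m$ from Lemma 3.3.1 and put
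$$s=\operatorname{sign}\eta,\qquad K=\lfloor(n-1)/2\rfloor,\qquad S=\lfloor1/(\delta\ell)\rfloor.$$
Then $n/5\le K\le n/2$ and $K=o(S)$.

*Step 1: the models.* Let $f$ be an infinitely differentiable density, positive on $(0,1)$ and zero elsewhere. A block of type $(d,u)$ is a unit interval on which $p_1H_1$ and $p_2H_2$ have densities $d(1+u)f/2$ and $d(1-u)f/2$, with $f$ translated to that interval.

A zone consists of $S$ blocks called slots, alternating with $S+1$ separating blocks of type $(\delta,-\eta)$. From left to right, place one zone, a central block of type $(d_1,-s)$, a second zone, and a final block of type $(d_2,s)$. Exactly $K$ of the $2S$ slots are *active* and have type $(\delta,\eta)$. The others have type $(m\delta,0)$.

The central and final blocks each carry one class, and these classes differ. The zones have total $\mu$-mass $O(1/\ell)$. Hence $d_1,d_2\ge p_*-o(1)$ can be chosen, independently of the active set, so that $H_1$ and $H_2$ are probability measures.

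The thresholds are the endpoints of the active slots and the left endpoint of the final block. Each adjoins a separating block on one side, and an active slot or the final block on the other. All these models therefore belong to $\mathcal C(n,\delta,\gamma)$, with $k=2K+1$ and $\sigma=-s$.

Choose the active set uniformly at random, and let $Y$ be the number of active slots in the left zone. Every threshold is at $\rho$-distance at least $d_1/2>p_*/3$ from the median of the central block. If $\max_i\rho(\tilde t_i,t_i^B)<p_*/3$, then exactly $2Y$ coordinates of $\tilde{\mathbf t}$ lie to the left of this median. It suffices to bound the probability of guessing $Y$.

*Step 2: reduction to Poisson data.* Let $Z$ be the union of the slots. Neither $q_j=F_j(Z)$ nor the restriction of $F_j$ to $Z^c$ depends on the active set. Also $\max_jq_j\to0$, so $1-e^{-(1+\varepsilon)q_j}\ge q_j$ for large $N$.

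Suppose we observe independent Poisson processes on $Z$ with intensities $(1+\varepsilon)F_j$. If process $j$ is nonempty, then with probability $q_j/(1-e^{-(1+\varepsilon)q_j})$ output one of its points, chosen uniformly. In all other cases draw from $F_j(\cdot\mid Z^c)$. The output has law $F_j$, and the procedure does not use the active set. Thus the Poisson data are at least as informative as the sample.

Positions within a slot always have density $f$ and carry no information. Given the active set, the count vectors of the slots are independent, with law $P_1$ in active slots and $P_0$ in the others.

*Step 3: indistinguishable slots.* Fix $B\ge1$ and put
$$\alpha=n^{-1}\min\{B,n^\varepsilon/2\},\qquad\alpha_0=\alpha n\delta^{1-\varepsilon}.$$
By Lemma 3.3.1, the counts can be generated as follows. Independently mark each active slot with probability $\alpha$ and each inactive slot with probability $\alpha_0$. In marked slots draw from $Q$. In unmarked slots draw from $(P_1-\alpha Q)/(1-\alpha)$ or $(P_0-\alpha_0Q)/(1-\alpha_0)$, according to whether the slot is active.

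Reveal the marked set and the status of every unmarked slot. This reveals the number $U\sim\mathrm{Bin}(K,\alpha)$ of marked active slots. All active sets consistent with the revealed information have the same likelihood. The marked active slots are therefore, conditionally, a uniform $U$-subset of the marked slots. Hence $Y$ is a known number plus a hypergeometric variable.

We have $1/10\le EU\le B/2$. Given the active set, the number of marked inactive slots in either zone is binomial with mean $(1+o(1))S\alpha_0$, and
$$S\alpha_0\ge\tfrac12S\delta^{1-\varepsilon}\to\infty.$$
Thus, in probability, the numbers of marked slots in both zones tend to infinity and their ratio tends to one. Since $U$ is bounded in probability, the total variation distance between the hypergeometric law and $\mathrm{Bin}(U,1/2)$ tends to zero in probability.

The probability of guessing $Y$ is consequently at most
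$$Ec_U+o(1),\qquad c_u=2^{-u}\binom u{\lfloor u/2\rfloor}.$$
Since $c_u\le1/2$ for $u\ge1$, we have $1-Ec_U\ge\frac12(1-e^{-1/10})>1/25$. If $n\to\infty$, then $U$ converges in law to $\mathrm{Poisson}(B/2)$. As $c_u\to0$ and $B$ is arbitrary, the probability of guessing $Y$ then tends to zero. ∎

**Corollary 3.3.1.** *Let $n,\delta,\gamma$ be as in Theorem 3.3.1 and let $\Lambda_N>0$. If $\gamma\to0$, then*
$$R_N\sim\frac{\delta\gamma^2\Lambda_N}{2(\sqrt\ell+\sqrt{\log n})^2}.$$
*If $\log n=o(\ell)$, then*
$$R_N\sim\frac\delta\ell\,\min_{\eta=\pm\gamma}\sum_ja_j(1+\eta\beta_j)\log\frac{1+\eta\beta_j}{1+\eta\bar\beta}.\tag{12}$$

**Proof.** In the first case, $\Theta_N\to1$ uniformly in (11), and $\min\omega=(\sqrt\ell+\sqrt{\log n})^2$.

By (6), $I_N$ is concave in $\lambda$ and vanishes at $\lambda=1$. Hence $I_N/(1-\lambda)$ is nondecreasing. Differentiating (4) shows that its limit as $\lambda\to1$ is the sum in (12). Dropping $\lambda\log n$ from (8) gives the upper bound in (12). The lower bound follows from (7) with $\lambda=1-\sqrt{(\log n)/\ell}$. ∎

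**Remark 3.3.1.** The estimator does not use $n$, $\delta$ or $\gamma$. For example, the single choice $\kappa_N=\log\log N$ attains the boundary whenever $\delta\le N^{-c}$ for some $c>0$.

**Remark 3.3.2.** For fixed $\gamma$, the boundary is not a function of $\Lambda_N$ alone. Let $p_1=p_2$, let half of the concentrations equal $(1+\theta)/2$, and let the rest equal $(1-\theta)/2$. Then $\Lambda_N=N\theta^2$, and the sum in (12) is
$$\Lambda_N\sum_{r\ge1}\frac{\gamma^{2r}\theta^{2r-2}}{2r(2r-1)}.$$
For a given $\Lambda_N$ this increases strictly with $\theta\in(0,1]$. Two designs with the same $\Lambda_N$ can therefore lie on opposite sides of the boundary.

**Remark 3.3.3.** The order $\delta$ of the error in part (a) cannot be improved. Take three consecutive blocks of types $(d_1,1)$, $((1-\gamma)\delta,u)$ and $(d_2,-1)$, where $d_1,d_2$ normalize the distributions. For small $\delta$ and $u\ne0$, this model belongs to the class. Its threshold is at the right or left end of the middle block, according to the sign of $u$. As $|u|\to0$ with $N$ fixed, the two sample laws merge in total variation. Hence the worst-case probability of an error of at least $(1-\gamma)\delta/2$ is at least $1/2$.

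## 4. CONCLUSION

For every array of concentrations, the boundary of uniformly consistent estimation over $\mathcal C(n,\delta,\gamma)$ is $R_N=1$. Above it, the dimension is recovered and all thresholds are located within $\delta$. Below it, an error of constant size persists even when the dimension is known. For fixed models, consistency is possible exactly when $N\Delta_N\to\infty$.

The boundary theorem does not cover the critical case $R_N\to1$, margins tending to one, or $n\le2$. The critical values $\tau_i$ were chosen for the asymptotic analysis and are not calibrated for small samples.

## REFERENCES

1. S. Newcomb, *Am. J. Math.* 8 (1886), 343–366.
2. K. Pearson, *Philos. Trans. R. Soc. A* 185 (1894), 71–110.
3. R.E. Maiboroda, *Ukr. Math. J.* 48 (1996), 618–622.
4. O.V. Sugakova, *Theory Probab. Math. Stat.* 59 (1999), 161–171.
5. Yu.O. Ivan'ko, *Theory Probab. Math. Stat.* 70 (2005), 53–60.
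6. Yu.O. Ivan'ko, R.E. Maiboroda, *Theory Probab. Math. Stat.* 74 (2007), 37–47.
7. L. Mohammadi, S. van de Geer, *J. Mach. Learn. Res.* 6 (2005), 2027–2047.
8. F. Merkl, L. Mohammadi, *Ann. Stat.* 35 (2007), 2193–2218.
9. O. Kubaychuk, EBC-estimator of multidimensional Bayesian threshold in case of two classes, *J. Stat. Theory Appl.* 19 (2020).
10. L. Dümbgen, V.G. Spokoiny, *Ann. Stat.* 29 (2001), 124–152.
11. L. Dümbgen, G. Walther, *Ann. Stat.* 36 (2008), 1758–1785.
12. A. Rohde, Optimal calibration for multiple testing against local inhomogeneity in higher dimension, arXiv:0908.1498.
13. K. Frick, A. Munk, H. Sieling, *J. R. Stat. Soc. B* 76 (2014), 495–580.
14. N. Verzelen, M. Fromont, M. Lerasle, P. Reynaud-Bouret, Optimal change-point detection and localization, arXiv:2010.11470.
15. L. Davis, G. Walther, An optimal false discovery rate controlling procedure for changepoint detection, arXiv:2608.00219.
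16. C. Butucea, M. Ndaoud, N.A. Stepanova, A.B. Tsybakov, *Ann. Stat.* 46 (2018), 1837–1875.
17. P.L. Davies, A. Kovac, *Ann. Stat.* 29 (2001), 1–65.
18. E.S. Page, *Biometrika* 41 (1954), 100–115.
19. E. Abbe, C. Sandon, *Proc. 56th IEEE Symposium on Foundations of Computer Science*, 2015, 670–688.
20. R.G. Gallager, *IEEE Trans. Inf. Theory* 11 (1965), 3–18.
21. M. Ledoux, M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.
22. M. Sion, *Pac. J. Math.* 8 (1958), 171–176.
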